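\documentclass[runningheads,envcountsame]{llncs}
\usepackage{a4wide,amsmath,amssymb}

\newcommand{\A}{\mathcal A}
\newcommand{\KK}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\M}{\widehat K}
\newcommand{\ok}[1]{\mathit{ok}_{#1}}
\newcommand{\srt}[1]{\mathsf{#1}}
\newcommand{\quiet}{\mathit{quiet}}
\newcommand{\pass}{\mathit{pass}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Lo}{\mathit{Lo}}
\newcommand{\Hi}{\mathit{Hi}}
\newcommand{\Rec}{\mathrm{Rec}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Reading Repairs Backwards: The Complexity of Reconstructing the Past from Hope Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reading Repairs Backwards}
\institute{}
\maketitle

\begin{abstract}
In the logic for repair of van Ditmarsch, Fruzsa, Kuznets, and Schmid, every statement about a system after a hope update reduces to a statement about the system before it. We determine how far this reduction can be reversed. A formula is \emph{reconstructible} if its truth value before the update can be read off afterwards, by one formula that works for all models and all events. For at least two agents, infinitely many atoms, and every fixed connected frame of events, we find the exact complexity of reconstructibility. It is governed by the number of \emph{informed} agents, those who can tell some two events apart. The problem is EXPTIME-complete for public updates, 2EXPTIME-complete for several events and no informed agent, 3EXPTIME-complete for exactly one informed agent, and undecidable for two or more. The upper bounds allow factual change, and the lower bounds do not need it. For at least three agents, the same classification holds for rolling back the fault status of one agent.
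\end{abstract}

\section{Introduction and Overview}

\paragraph*{State of the art.}
The logic of knowledge and hope \cite{newhope} describes byzantine fault-tolerant systems, with $\neg H_i\bot$ expressing that agent $i$ is correct. Van Ditmarsch, Fruzsa, Kuznets, and Schmid \cite{repair} added \emph{hope updates} in order to specify fault detection, isolation, and recovery. Their updates may be public or private and may change facts. For each kind they give reduction axioms, which turn any property of the updated model into an equivalent property of the initial model.

An analysis carried out after a repair needs the opposite direction. One would like to find out whether an agent had been faulty, or what the others knew about this, and perhaps to withdraw the repair. Since a hope update overwrites the hope relations, such information can be lost. Whether it is lost is a property of the specification, and it is natural to ask whether this property can be verified as well.

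Earlier work in dynamic epistemic logic treats neighboring questions: the complexity of satisfiability and model checking \cite{AS,HP}, what can be inferred about the result of an update \cite{Aucher}, converse public announcements \cite{before}, and the synthesis of updates from goals \cite{arrow}. The closest results come from definability theory. For public updates our question is a form of implicit definability under a global constraint, as studied for description logics in \cite{beth}. In logics without the Beth property, the existence of explicit definitions can be 2EXPTIME- or 3EXPTIME-complete \cite{living,JW}. Those results concern nominals, role inclusions, and guarded first-order logic, and involve no updates.

\paragraph*{Our contribution.}
Call $\phi$ \emph{reconstructible after} an update model $U$ if there is a formula $\psi$ such that $\phi\leftrightarrow[U,e]\psi$ is valid for every event $e$. An agent is \emph{informed} if she can distinguish some two events of $U$.

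A small example shows why it matters who is informed. Let one event keep the fault status of $a$ and another invert it, and let $\phi$ say that $b$ knows whether $a$ is correct. If $b$ distinguishes the two events, then $\phi$ keeps its truth value and is reconstructible. If nobody does, then up to isomorphism the updated model does not depend on where $a$ was correct, and $\phi$ is lost.

We fix the \emph{frame} $F$ of the update, that is, its events and their indistinguishability relations. The problem $\Rec(F)$ asks, given an update model $U$ on $F$ and a formula $\phi$, whether $\phi$ is reconstructible after $U$. All formulas in the input are static.

\begin{theorem}\label{th:main}
Assume at least two agents and infinitely many atoms, and let $F$ be a connected frame. Then $\Rec(F)$ is
\begin{enumerate}
\item EXPTIME-complete if $F$ has one event;
\item 2EXPTIME-complete if $F$ has several events and no informed agent;
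\item 3EXPTIME-complete if $F$ has exactly one informed agent;
\item $\Sigma^0_1$-complete, hence undecidable, if $F$ has at least two informed agents.
\end{enumerate}
This holds both with and without factual change.
\end{theorem}

The theorem separates the frames that occur in the examples of \cite{repair}. The two-event frame used for private correction and for the alternating bit protocol is in case~3. For three or more agents, the frame for uncertainty about who self-corrects is in case~4. Section~\ref{sec:app} derives lower bounds on the size of $\psi$: it can be doubly exponential in case~3, and it has no computable bound in case~4.

Most of the work goes into cases 2 and 3. A hope update cannot delete worlds, and our reductions rewrite only two bits per world. We show that uncertainty about the event can nevertheless force exponentially many different initial models to have bisimilar results. This accounts for one exponential. An informed agent lets each of these models carry out one instruction of a parallel machine, which accounts for another.

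Several ingredients are borrowed. Case~1 follows the usual argument for implicit definability. From \cite{living,JW} we take the use of bisimilar pairs as obstacles to definability, the use of sets of types to search for them, and the idea of forcing many bisimilar points in a lower bound. Type elimination is due to Pratt \cite{Pratt}. Case~4 has precedents in Otto's use of bisimilarity to obtain grids \cite{Otto} and in the undecidability of injectivity for tree transducers that copy their input \cite{FG}.

\paragraph*{Paper organization.}
Section~\ref{sec:logic} recalls hope updates and characterizes reconstructibility. Section~\ref{sec:dec} proves cases 1--3 of Theorem~\ref{th:main}, and Section~\ref{sec:undec} proves case~4. Section~\ref{sec:app} treats rollback and formula size. Section~\ref{sec:concl} lists what remains open.

\section{Hope Updates and Reconstruction}\label{sec:logic}

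Fix a finite set $\A$ of at least two agents and a countably infinite set of atoms.

\paragraph*{Syntax.}
\emph{Static} formulas are built from atoms with $\neg$, $\wedge$, $K_i$, and $H_i$. We write $\M_i$ for $\neg K_i\neg$ and $\ok i$ for $\neg H_i\bot$. Atoms and the formulas $\ok i$ are called \emph{basic}. Since $H_i\chi$ is equivalent to $\ok i\to K_i(\ok i\to\chi)$, we regard static formulas as built from basic ones with $\neg$, $\wedge$, and $K_i$.

\paragraph*{Structures.}
A model $M$ has a set $W$ of worlds, a valuation, and an equivalence relation $\KK_i$ for each agent. The hope relations admitted in \cite{repair} are exactly those of the form $\HH_i=\KK_i\cap(C_i\times C_i)$, where $C_i\subseteq W$ is the truth set of $\ok i$. Thus a model is a multi-agent $\mathsf{S5}$ model with an arbitrary valuation of the basic formulas. We speak of \emph{$i$-classes}, \emph{$i$-neighbors}, and \emph{$i$-steps} with respect to $\KK_i$. A \emph{bisimulation} preserves basic formulas and satisfies the back and forth conditions for every $\KK_i$. It therefore preserves all static formulas.

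\paragraph*{Updates.}
A \emph{frame} $F$ is a finite non-empty set $E$ of events with equivalence relations $\KK^F_i$. It is \emph{connected} if the union of these relations connects $E$. Agent $i$ is \emph{informed} if $\KK^F_i\ne E\times E$. An update model $U$ on $F$ gives each event $e$ static hope update formulas $\vartheta_i(e)$. With factual change, it also assigns static formulas $\sigma(e)(p)$ to finitely many atoms $p$.

The updated model $M\otimes U$ has domain $W\times E$, whose elements we call \emph{states}. Its knowledge relations are defined componentwise. At $(w,e)$, formula $\ok i$ holds iff $M,w\models\vartheta_i(e)$, an assigned atom $p$ holds iff $M,w\models\sigma(e)(p)$, and other atoms are as at $w$. Finally, $M,w\models[U,e]\psi$ iff $M\otimes U,(w,e)\models\psi$. By the reduction axioms of \cite{repair}, $[U,e]\psi$ has a computable static equivalent. Without factual change, a formula that contains no $\ok i$ has the same value at $w$ and at $(w,e)$.

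\begin{definition}[Reconstruction and collision]
A static formula $\psi$ \emph{reconstructs} $\phi$ after $U$ if $\models\phi\leftrightarrow[U,e]\psi$ for all $e\in E$. A \emph{collision} for $\phi$ is a pair of bisimilar states $(w,e)$ and $(w',e')$ of some $M\otimes U$ such that $M,w\models\phi$ and $M,w'\models\neg\phi$.
\end{definition}

The two states may also come from two different models, since we can take a disjoint union.

\begin{lemma}\label{lem:collision}
A formula is reconstructible after $U$ iff it has no collision.
\end{lemma}
\begin{proof}
A collision clearly rules out reconstruction. For the converse, let $M$ be the canonical multi-agent $\mathsf{S5}$ model over the basic formulas \cite{BRV}. Its domain $W$ is compact in the topology generated by truth sets, and so is $W\times E$ with $E$ discrete. By the reduction axioms, every static formula defines a clopen subset of $M\otimes U$. All $i$-classes of $M\otimes U$ are closed.

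Suppose that states $s$ and $s'$ satisfy the same formulas and that $t$ is an $i$-neighbor of $s$. Every formula true at $t$ is true somewhere in the $i$-class of $s'$. By compactness, one state of that class satisfies all of them. Hence satisfying the same formulas is a bisimulation.

If $\phi$ has no collision, then each state over a $\phi$-world is therefore separated by a formula from each state over a $\neg\phi$-world. Both sets of states are compact, so a finite disjunction $\psi$ of finite conjunctions of these formulas separates the two sets. Then $\phi\leftrightarrow[U,e]\psi$ holds throughout the canonical model and is valid.\qed
\end{proof}

\section{Updates with at Most One Informed Agent}\label{sec:dec}

\subsection{Decision Procedures}

Factual change is allowed in this subsection. Given $U$ and $\phi$, call a basic formula \emph{relevant} if it is some $\ok i$ or an atom that occurs, or is assigned, in the input. For relevant $\beta$, let $\beta^e$ be the formula whose old value becomes the value of $\beta$ under event $e$. Let $\Sigma$ consist of the subformulas of $\phi$ and of all $\beta^e$. A \emph{type} is a set $t\subseteq\Sigma$ that respects the Boolean connectives and contains $\chi$ whenever it contains $K_i\chi$. Its \emph{$i$-part} $t_i$ is the set of its members of the form $K_i\chi$.

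\begin{proposition}\label{prop:public}
If $F$ has one event, then $\Rec(F)$ is in EXPTIME.
\end{proposition}
\begin{proof}
Let $e$ be the event. Take a primed copy of each relevant basic formula, and put $\eta:=\bigwedge_\beta(\beta^e\leftrightarrow(\beta^e)')$. We claim that $\phi$ has a collision iff $\phi\wedge\neg\phi'$ is true somewhere in a model where $\eta$ is true everywhere.

Given a collision, form a model whose worlds are the bisimilar pairs of states, with componentwise relations. Interpret unprimed and primed basic formulas by their old values in the first and second component. Both projections map $i$-classes onto $i$-classes, so they preserve truth, and this model is as required. Conversely, such a model gives two valuations on one frame. With irrelevant atoms set to false, their updates coincide.

To decide the condition, start with all types containing $\eta$. Repeatedly delete a type $t$ if for some $K_i\chi\in\Sigma\setminus t$ no remaining type with the same $i$-part omits $\chi$. Then check whether a type with $\phi$ and without $\phi'$ remains. This is ordinary type elimination over the enlarged set of subformulas, and it takes exponential time.\qed
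\end{proof}

With several events, pairs of types no longer suffice, because $(w,e)$ and $(w,f)$ may be matched with states over different worlds.

\begin{proposition}\label{prop:upper}
$\Rec(F)$ is in 3EXPTIME if exactly one agent is informed, and in 2EXPTIME if none is.
\end{proposition}
\begin{proof}
Let $I$ be the set of uninformed agents. We first assume $\A\setminus I=\{b\}$.

A \emph{color} $\kappa$ consists of a type $t$ and, for each $i\in I$, a set $P_i$ of $i$-parts with $t_i\in P_i$. Its \emph{view} under $e$ is
\[
\mathit{view}(\kappa,e):=\bigl(\{\beta\mid\beta^e\in t\},\,(P_i)_{i\in I}\bigr).
\]
A \emph{point} is a pair $x=(\kappa,S)$, where $S$ is a set of colors containing $\kappa$, and each type in $S$ contains $K_b\chi\in\Sigma$ iff all types in $S$ contain $\chi$. We write $t(x)$ and $P_i(x)$ for the components of $\kappa$. Put $((\kappa,S),e)\equiv((\kappa',S'),e')$ if $\mathit{view}(\kappa,e)=\mathit{view}(\kappa',e')$ and
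\[
\{\mathit{view}(\lambda,f)\mid\lambda\in S,\ f\KK^F_be\}
=\{\mathit{view}(\lambda,f)\mid\lambda\in S',\ f\KK^F_be'\}.
\]
A set $X$ of points is \emph{coherent} if for all $x=(\kappa,S)\in X$ and $i\in I$:
\begin{enumerate}
\item[(C1)] $(\lambda,S)\in X$ for all $\lambda\in S$;
\item[(C2)] if $K_i\chi\in\Sigma\setminus t(x)$, then some $y\in X$ with the same $t_i$ and $P_i$ has $\chi\notin t(y)$;
\item[(C3)] for all $e\in E$ and $\tau\in P_i(x)$, there are $y\in X$ and $e'\in E$ with $(x,e)\equiv(y,e')$ and $t_i(y)=\tau$.
\end{enumerate}
We claim that $\phi$ has a collision iff some coherent set contains points $x,y$ with $\phi\in t(x)\setminus t(y)$ and $(x,e)\equiv(y,e')$ for some $e,e'$.

\emph{From a collision to a coherent set.}
Let the collision lie in $M\otimes U$, and write $\approx$ for bisimilarity. For a world $v$, let $t(v)$ be its type. For $i\in I$ and any $e$, put
\[
P_i(v):=\{t_i(v')\mid (v',e')\approx(v,e)\text{ for some }e'\}.
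\]
If $u\KK_iv$, then every $(u,f)$ is an $i$-neighbor of $(v,e)$, since $i$ is uninformed. Hence $(v',e')\approx(v,e)$ implies that $(u,f)$ is bisimilar to a state over the $i$-class of $v'$. So $P_i(v)$ does not depend on $e$ and is constant on $i$-classes.

Map $v$ to the point formed by its color and the set of colors in its $b$-class. Bisimilar states have equal sets $P_i$, and hence equal views. By the back and forth conditions for $b$, their images are related by $\equiv$. The image of $M$ satisfies (C1) and (C2) by construction, and (C3) by the definition of $P_i$. The collision supplies $x$ and $y$.

\emph{From a coherent set to a collision.}
Take $X$ as the domain of a model. Let $b$ relate points with the same $S$, and let $i\in I$ relate points with the same $t_i$ and $P_i$. Read the valuation from the types, making irrelevant atoms false. By induction, using (C1) and (C2), the formulas of $\Sigma$ true at $x$ are those in $t(x)$. Thus $\equiv$ preserves basic formulas in the updated model.

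It remains to check the forth condition, as $\equiv$ is symmetric. For $b$ it follows from the equality of the two sets of views, which do not change under $b$-steps. Let $i\in I$, let $(x,e)\equiv(y,e')$, and let $(z,f)$ be an $i$-neighbor of $(x,e)$. Then $t_i(y)\in P_i(y)=P_i(x)=P_i(z)$. By (C3), there is $(z',f')\equiv(z,f)$ with $t_i(z')=t_i(y)$. Also $P_i(z')=P_i(z)=P_i(y)$. As $i$ is uninformed, $(z',f')$ is an $i$-neighbor of $(y,e')$. This proves the claim.

Coherent sets are closed under unions. The greatest one is found by deleting points that violate (C1)--(C3), in time polynomial in the number of points. There are doubly exponentially many colors and triply exponentially many points.

If $I=\A$, use the colors themselves as points, let $\equiv$ be equality of views, and omit (C1). The same proof applies, now with doubly exponentially many points.\qed
\end{proof}

\subsection{Forcing Copies}

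For the rest of Section~\ref{sec:dec}, fix agents $a\ne b$ such that nobody other than $b$ is informed. In particular, all states over one $a$-class are $a$-neighbors. From now on we use no factual change, and every agent $i\notin\{a,b\}$ gets the trivial hope update formula $\ok i$. The \emph{bits} of a world or state are its values of $(\ok a,\ok b)$.

A \emph{sort} is a formula saying that one atom of a fixed finite list is true and the others are false. Distinct sorts exclude each other, and updates preserve sorts. Each reduction will choose some \emph{main} sorts, among them $\srt{start}$. Their disjunction is $\srt{main}$.

\begin{definition}[Specification]
A \emph{specification with $n$ parameters} consists of a constraint $\theta$ and display formulas $\delta_a(e),\delta_b(e)$ for $e\in E$. These are built from atoms, $\ok a$, $\ok b$, and placeholders $r_1,\dots,r_n$, using Boolean connectives and the operators $\M_i(\srt s\wedge\cdot)$ with $i\in\{a,b\}$ and $\srt s$ a main sort. For $\iota\in\{0,1\}^n$, the suffix $[\iota]$ replaces the placeholders by the corresponding truth values.

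For a model $N$ with agents $a$ and $b$, let $N_\iota$ be its update on $F$, restricted to these agents, by the formulas $\delta_a(e)[\iota]$ and $\delta_b(e)[\iota]$. We call $N$ a \emph{solution} if
\begin{itemize}
\item every world has a main sort and satisfies $\theta[\iota]$ for all $\iota$;
\item exactly one world has sort $\srt{start}$, and it is alone in its $b$-class;
\item all $\srt{start}$ states of all the models $N_\iota$ are bisimilar to one another.
\end{itemize}
\end{definition}

\begin{lemma}[Copy lemma]\label{lem:copy}
Assume $n=0$ or $|E|\ge2$. From a specification with $n$ parameters one can compute in polynomial time an update model $U$ on $F$ and a formula $\phi$ with the following properties.
\begin{enumerate}
\item[(a)] If the specification has a solution, then $\phi$ has a collision.
\item[(b)] If $\phi$ has a collision in $M\otimes U$, then there is a set $G$ of main states that contains a $\srt{start}$ state and is closed under $a$- and $b$-steps to main states. Moreover, every $s\in G$ has for every $\iota$ an \emph{$\iota$-copy}. This is a state $(v,e)$ bisimilar to $s$ such that, at all worlds reachable from $v$ by $a$- and $b$-steps through main worlds, $\theta[\iota]$ holds and $U$ sets the bits according to $\delta[\iota]$.
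\end{enumerate}
\end{lemma}
\begin{proof}
Add sorts $\srt{reg}_0,\dots,\srt{reg}_n$, $\srt{entry}_0,\dots,\srt{entry}_{n-1}$, and $\srt{exit}_1,\dots,\srt{exit}_n$. Put $\srt{entry}_n:=\srt{start}$ and $\srt{exit}:=\bigvee_j\srt{exit}_j$. The \emph{registers} $r_j:=\M_a(\srt{reg}_j\wedge\ok a)$, for $0\le j\le n$, are constant on $a$-classes. We substitute them for the placeholders and call $r_0$ the \emph{mode}. Abbreviate
\[
\pass(\chi,\chi',\srt s):=(\chi\to K_b(\srt s\to\chi'))\wedge(\neg\chi\to K_b(\srt s\to\neg\chi')).
\]
Let $\quiet$ be $K_a$ applied to the conjunction of the following formulas, where $1\le j\le n$:
\begin{align}
\srt{entry}_{j-1}\wedge\neg r_0&\to\M_a\bigl(\srt{exit}_j\wedge\neg\ok a\wedge\ok b\wedge\M_b(\srt{entry}_j\wedge\neg r_0)\bigr),\label{q1}\\
\srt{exit}_j\wedge r_0&\to(\ok a\leftrightarrow\ok b)\wedge\pass(\ok a,r_j,\srt{entry}_j)\wedge\bigwedge_{0\le l<j}\pass(r_l,r_l,\srt{entry}_j),\label{q2}\\
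\srt{main}&\to\theta\wedge\bigwedge_{0\le l\le n}\pass(r_l,r_l,\srt{main}).\label{q3}
\end{align}
If $n>0$, fix distinct events $e_0,e_1$, and let $\mathit{bit}_e$ be $\ok b$ for $e=e_1$ and $\ok a$ otherwise. If $n=0$, omit the disjunct containing $\mathit{bit}_e$ below. Define
\begin{align*}
\vartheta_a(e)&:=(\srt{reg}_0\wedge r_0\wedge\neg\quiet)\vee(\srt{exit}\wedge\mathit{bit}_e)\vee(\srt{main}\wedge\delta_a(e)),\\
\vartheta_b(e)&:=(\srt{reg}_0\wedge\quiet)\vee(\srt{main}\wedge\delta_b(e)),\\
\phi&:=\srt{entry}_0\wedge r_0.
\end{align*}
The registers of a state, and its being quiet, always refer to its world in the initial model.

\emph{Proof of (b).}
Call two bisimilar states a \emph{clash} if they have modes 1 and 0. Both states of a clash are quiet. Indeed, the $a$-class of the first contains a $\srt{reg}_0$ world. If the first state were not quiet, both states would satisfy $\M_a(\srt{reg}_0\wedge\ok a)$ in the updated model, giving the second one mode~1. So the first is quiet. Then both satisfy $\M_a(\srt{reg}_0\wedge\ok b)$, and the second is quiet too.

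We show by induction on $j\le n$ that there is an $\srt{entry}_j$ state $s_j$ of mode 0 which, for each $u\in\{0,1\}^j$, is bisimilar to a state $t_u$ of mode 1 with $r_1\cdots r_j=u$. The collision gives the case $j=0$.

Let $j\ge1$. As $s_{j-1}$ is quiet, \eqref{q1} gives an $\srt{exit}_j$ world $x$ in its $a$-class with bits $(0,1)$, and an $\srt{entry}_j$ world $y$ of mode 0 with $x\KK_by$. Put $s_j:=(y,e_0)$. Let $u\in\{0,1\}^{j-1}$ and $z\in\{0,1\}$. Consider the path
\[
s_{j-1}\ \overset{a}{\sim}\ (x,e_z)\ \overset{b}{\sim}\ (y,e_z)\ \overset{a}{\sim}\ s_j
\]
and match it, state by state, with a bisimilar path from $t_u$. The value of $\ok a$ at $(x,e_z)$ is $z$. Its partner lies over an $\srt{exit}_j$ world in the quiet $a$-class of $t_u$. By \eqref{q2}, that world has bits $(z,z)$, and the partner of $(y,e_z)$ has mode 1 and $r_1\cdots r_j=uz$. The last step preserves registers and gives $t_{uz}$.

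Let $G$ be the set of states reachable from $s_n$ by $a$- and $b$-steps through main states. By \eqref{q3}, matching steps of this kind lead from a clash of main states to another one and preserve the registers on both sides. So each $s\in G$ clashes with a state whose registers $r_1\cdots r_n$ are $\iota$. For the same reason, everything reachable from that state by such steps is quiet and has the same registers. The operators allowed in $\theta$ and $\delta$ only visit main worlds, so there the registers may be replaced by $\iota$.

\emph{Proof of (a).}
Let $N$ be a solution. We build a model $M$ from the following parts.
\begin{itemize}
\item For each $\iota$, take a copy of $N$ with mode 1 and registers $\iota$, and call the $a$-class of its $\srt{start}$ world $X_\iota$. Take one more copy with mode 0 and registers $0\cdots0$, and call that class $R_n$.
\item For $j<n$, add an $a$-class $R_j$ with all registers 0. For $u\in\{0,1\}^j$, add an $a$-class $X_u$ with mode 1 and registers $u0\cdots0$. Each of these classes gets one $\srt{entry}_j$ world. For $j\le n$, the classes $R_j$ and $X_u$ with $|u|=j$ form \emph{level $j$}.
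\item For each class of level $j\ge1$, extend the $b$-class of its $\srt{entry}_j$ world by three new $\srt{exit}_j$ worlds in $R_{j-1}$, with bits $(0,0)$, $(1,1)$, and $(0,1)$. If the class is $X_{uz}$, also add a new $\srt{exit}_j$ world in $X_u$ with bits $(z,z)$.
\item Give every $a$-class one world of each sort $\srt{reg}_j$, with $\ok a$ set to the intended value of $r_j$.
\end{itemize}
All $b$-classes not yet described are singletons. At a new world only its sort atom is true. Every other agent has the same relation as $a$ and is correct everywhere. By inspection of \eqref{q1}--\eqref{q3}, all worlds are quiet.

The main states of $M\otimes U$ form copies of the models $N_\iota$. Relate two of them if they are bisimilar in those models. Call two $a$-classes \emph{alike} if they have the same level $j<n$ or carry related main states. Relate two states that are not main if they have the same sort, the same bits, and alike $a$-classes.

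This relation is a bisimulation. For $a$-steps, main states are matched within the $N_\iota$, and register states look the same over every class because all worlds are quiet. Over a class of level $j<n$, the remaining states are $\srt{entry}_j$ states and $\srt{exit}_{j+1}$ states, the latter with both values of $\ok a$. For $b$-steps, consider a $b$-class of $M\otimes U$ that contains an $\srt{entry}_j$ state with $j\ge1$. It consists of $\srt{entry}_j$ states and of $\srt{exit}_j$ states over level $j-1$, again with both values of $\ok a$. All $\srt{entry}_j$ states are related; for $j=n$ this is the last condition on a solution. Every other $b$-class either comes unchanged from some $N_\iota$, or lies over a single new world and consists of mutually related states. The other agents are uninformed and still have the same relation as $a$.

The $\srt{entry}_0$ states over the two classes of level 0 now form a collision for $\phi$.\qed
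\end{proof}

\subsection{No Informed Agent}

We use the theorem of Chandra, Kozen, and Stockmeyer \cite{CKS} that alternating Turing machines with polynomial, exponential, and doubly exponential space accept exactly the languages in EXPTIME, 2EXPTIME, and 3EXPTIME, respectively. We assume that machines have one tape, branch at most two ways, and halt on every branch. Acceptance is a game. In each round Adam picks a bit $u$, which resolves universal branching, and Eve answers with a bit $x$, which resolves existential branching. A halting configuration repeats forever. Eve wins if rejection never occurs. The three classes are closed under complement, so it suffices to reduce acceptance to the existence of a collision.

\begin{proposition}\label{prop:none}
Suppose that no agent is informed. Then $\Rec(F)$ is EXPTIME-hard, and it is 2EXPTIME-hard if $|E|\ge2$.
\end{proposition}
\begin{proof}
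Write configurations as cyclic rows of length $2^k$ over an alphabet $\Gamma$. A round with choices $u,x$ applies a rule $\rho_{u,x}\colon\Gamma^3\to\Gamma$ at every position, and rejection produces a symbol $\mathit{rej}$. The initial row is a prefix of polynomial length followed by blanks.

The main sorts are $\srt{start}$, $\srt{in}$, $\srt{out}_{u,x}$, and $\srt{cell}_\gamma$ for $\gamma\in\Gamma$. Further atoms $p_1,\dots,p_k$ encode a position $p$, and the $k$ parameters encode a position $r$. For $d\in\{-1,0,1\}$, put
\[
S^d_\gamma:=\M_a(\srt{cell}_\gamma\wedge\text{``$p=r+d\bmod2^k$''}),\qquad
\Next_{u,x}\chi:=\M_a(\srt{out}_{u,x}\wedge\M_b(\srt{in}\wedge\chi)).
\]
All display formulas are $\bot$. The constraint $\theta$ is the conjunction of
\[
\neg S^0_{\mathit{rej}},\qquad\bigwedge_u\bigvee_x\Next_{u,x}\top,\qquad
S^{-1}_\alpha\wedge S^0_\beta\wedge S^1_\gamma\to\neg\Next_{u,x}\neg S^0_{\rho_{u,x}(\alpha,\beta,\gamma)}
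\]
for all $\alpha,\beta,\gamma,u,x$, together with a formula saying that $\srt{start}$ implies $S^0_\gamma$ for the symbol $\gamma$ at position $r$ of the initial row. Its size is polynomial in $k$ and the input. Apply Lemma~\ref{lem:copy}.

Suppose that Eve wins. Take an $a$-class for each row from which she wins, with one $\srt{cell}$ world for each position. For each such row and each $u$, choose a winning answer $x$. Add a $b$-class that consists of an $\srt{out}_{u,x}$ world in this row and an $\srt{in}$ world in the successor row. Put a $\srt{start}$ world in the initial row, and let the remaining $b$-classes be singletons. This is a solution, because all $\theta[\iota]$ hold and states over the same world are bisimilar. So there is a collision.

Conversely, suppose that there is a collision. The formula $\theta[\iota]$ contains no $\ok i$, so its truth passes from an $\iota$-copy to the world of the original state. Thus the worlds underlying $G$ satisfy $\theta[\iota]$ for all $\iota$ at once. Say that such a world \emph{contains} a row $c$ if $S^0_{c(\iota)}[\iota]$ holds there for all $\iota$. A $\srt{start}$ world contains the initial row. By $\theta$, a contained row is not rejecting, and for each $u$ there is an $x$ for which the successor row is contained in another such world. So Eve wins.

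Taking $k$ polynomial gives 2EXPTIME-hardness for $|E|\ge2$. For EXPTIME-hardness, take $2^k$ polynomial and use the constraint $\bigwedge_\iota\theta[\iota]$ with no parameters.\qed
\end{proof}

\subsection{One Informed Agent}

If $b$ is informed, one $b$-class of the initial model gives rise to several $b$-classes of the updated model. We let them show a configuration and its successor in the following kind of machine.

\begin{definition}[Broadcast machine]
A \emph{name} is a subset of $\{0,1\}^k$. A \emph{processor} is a triple consisting of a bank in $\{1,2\}$, a name, and a content in $\{0,1\}^2$. A \emph{configuration} is a control word $q\in\{0,1\}^\ell$, where $\ell>k$, together with a set of processors. The \emph{observation} of a processor consists of its bank, its content, and whether the first $k$ bits of $q$ form an element of its name.

In each round Adam picks a bit $u$ and Eve answers with a bit $x$. Each content is then replaced by a function of $q$ and the processor's observation. At the same time, $q$ is replaced by a function of $q$, $u$, $x$, and the set of observations that occur. A \emph{broadcast machine} gives these functions by Boolean formulas, in such a way that $q$ changes in every round.

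A configuration is \emph{initial} if $q$ and all contents are zero, and \emph{failed} if $q_\ell=1$. The machine is \emph{safe} if, from some initial configuration, Eve can avoid failure forever.
\end{definition}

\begin{lemma}\label{lem:broadcast}
Safety of broadcast machines is 3EXPTIME-hard.
\end{lemma}
\begin{proof}
Take an alternating machine with a binary tape of $2^{2^k}$ cells, where $k$ is polynomial in the input. Use the two content bits of a processor as a \emph{value} and a \emph{selection flag}.

To \emph{access} a name $Z$ in a bank, the control first selects all processors of that bank. It then runs through all $j\in\{0,1\}^k$, placing $j$ in the first $k$ bits of $q$ and deselecting the processors of that bank whose name differs from $Z$ at $j$. If none remains selected, it fails. Otherwise it reads or overwrites the selected value. The routine needs only one bit of $Z$ at a time and leaves the other bank untouched.

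Bank 2 holds the tape, with names read as $2^k$-bit addresses. Bit $j$ of the head position is the value of the processor named $\{j\}$ in bank~1. The control can produce the bits of $\{j\}$ by comparing two counters. To access the scanned cell, it obtains each address bit by an access to bank~1. It moves the head by incrementing or decrementing the number in bank~1.

The control first writes the input on the tape and then simulates the machine, using $u$ and $x$ at branching steps. It fails on rejection and idles after acceptance. This is a program of polynomial length with a constant number of $k$-bit counters, which are reset, copied, incremented, and compared. Its transitions are therefore given by Boolean formulas of polynomial size. One extra bit, inverted in every round, ensures that $q$ always changes.

If all names are present in both banks, Eve can avoid failure iff the machine accepts. Any other initial configuration also has at most one processor for each bank and name. The play from it is the same until a missing name is accessed, and then it fails. So safety is equivalent to acceptance.\qed
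\end{proof}

\begin{proposition}\label{prop:one}
If exactly one agent is informed, then $\Rec(F)$ is 3EXPTIME-hard.
\end{proposition}
\begin{proof}
Choose events $f,g$ that $b$ distinguishes. Call the events in the $b$-class of $g$ \emph{late} and the others \emph{early}. Given a broadcast machine, we define a specification with $\ell+1$ parameters. They encode a control word $r_1\cdots r_\ell$ and a move $r_{\ell+1}$ of Adam.

\emph{Configurations.}
The main sorts are $\srt{start}$, $\srt{name}$, $\srt{proc}_1$, $\srt{proc}_2$, $\srt{ctl}_1,\dots,\srt{ctl}_\ell$, $\srt{ans}_0$, and $\srt{ans}_1$. Further atoms $p_1,\dots,p_k$ encode a position. In any model, a $\srt{proc}_h$ world represents a processor of bank $h$. Its content is its pair of bits, and its name is the set of positions of the $\srt{name}$ worlds in its $a$-class. A $b$-class represents the configuration formed by these processors and by the control bits $q_j:=\M_b(\srt{ctl}_j\wedge\ok a)$. A state \emph{shows} the configuration represented by its $b$-class in the updated model. Updates preserve names, and bisimilar states show the same configuration.

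\emph{The specification.}
Put
\[
\mathit{active}:=\bigwedge_{j=1}^{\ell}(q_j\leftrightarrow r_j),\qquad
\mathit{hit}:=\M_a\Bigl(\srt{name}\wedge\bigwedge_{j=1}^{k}(p_j\leftrightarrow r_j)\Bigr).
\]
Eve's answer to $u=r_{\ell+1}$ is the value of $\M_b(\srt{ans}_u\wedge\ok a)$. In an active $b$-class, each of the sixteen observations is expressed by conjoining some $\srt{proc}_h$ with literals in $\ok a$, $\ok b$, and $\mathit{hit}$. Prefixing $\M_b$ says that this observation occurs. Substituting these formulas into the Boolean formulas of the machine gives polynomial-size formulas for the next content of a processor and for the next control word.

The display formulas act as follows. If $e$ is late and $\mathit{active}$ holds, a $\srt{proc}$ world receives its next content, and $\ok a$ at a $\srt{ctl}_j$ world becomes the next value of $q_j$. Otherwise these bits are kept. All other bits are set to false. The constraint $\theta$ is
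\[
\bigl(\srt{start}\to\M_a(\srt{ctl}_1\wedge\mathit{init})\bigr)\wedge
\Bigl(\srt{ctl}_1\to\neg q_\ell\wedge\bigwedge_{j=1}^{\ell}\M_b\srt{ctl}_j\Bigr),
\]
where $\mathit{init}:=\bigwedge_j\neg q_j\wedge\bigwedge_h\neg\M_b(\srt{proc}_h\wedge(\ok a\vee\ok b))$. Apply Lemma~\ref{lem:copy}. By Lemma~\ref{lem:broadcast}, it suffices to show that the machine is safe iff there is a collision.

\emph{From safety to a collision.}
Fix an initial configuration from which Eve wins, and let $D$ be its set of pairs of a bank and a name. Let $\mathcal S$ be the set of configurations with one processor for each $d\in D$ from which she wins.

The model $N$ has one $a$-class for each $d\in D$, with a $\srt{name}$ world for each element of its name. It also has a root $a$-class, which contains the $\srt{start}$ world. All these worlds are alone in their $b$-classes. For each $c\in\mathcal S$, add a $b$-class $Y_c$ that represents $c$. It has one $\srt{proc}$ world in the $a$-class of each $d$, and one world of each sort $\srt{ctl}_j$ and $\srt{ans}_u$ in the root class. The $\srt{ans}$ worlds store winning answers. Position atoms are false outside $\srt{name}$ worlds. Clearly $\theta$ holds everywhere.

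Define $h_\iota\colon N_\iota\to N$ as follows. If $e$ is late and $v$ lies in a class $Y_c$ that is active for $\iota$, let $c'\in\mathcal S$ be the successor of $c$ under Adam's move in $\iota$ and the stored answer. Then $h_\iota(v,e)$ is the world of $Y_{c'}$ with the same sort and $a$-class as $v$. In all other cases, $h_\iota(v,e):=v$.

This map sends each $b$-class onto a $b$-class. It also sends each $a$-class onto an $a$-class, since it preserves $a$-classes and $h_\iota(v,f)=v$. The atoms and bits of a state are determined by its image, independently of $\iota$. Having the same image is therefore a bisimulation on the union of the $N_\iota$, and it relates all $\srt{start}$ states. So $N$ is a solution.

\emph{From a collision to safety.}
Take $G$ from Lemma~\ref{lem:copy}(b), and let $\mathcal S$ be the set of configurations shown by its $\srt{ctl}_1$ states. If $(v,e)$ is a copy of a state of $G$, then every $\srt{ctl}_1$ state over the $a$-class of $v$ shows a member of $\mathcal S$. Indeed, it is an $a$-neighbor of $(v,e)$ and hence bisimilar to a state of $G$.

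Apply this first to a copy of a $\srt{start}$ state. By $\theta$, its $a$-class has a $\srt{ctl}_1$ world $y$ satisfying $\mathit{init}$. The state $(y,f)$ shows an initial configuration, which therefore belongs to $\mathcal S$.

Now let $c\in\mathcal S$ have control word $q$, and let $u$ be a move of Adam. Take a $(q,u)$-copy $(v,e)$ of a $\srt{ctl}_1$ state of $G$ that shows $c$, and let $Y$ be the $b$-class of $v$. If $Y$ were inactive, its control word would differ from $q$ and would be shown unchanged under every event. So $Y$ is active. By $\theta$, it contains worlds of all sorts $\srt{ctl}_j$, so late events show the next control word, which differs from $q$. Hence $e$ is early and $Y$ itself represents $c$. By $\theta$, $c$ is not failed. Finally, $(v,g)$ shows the successor of $c$ under $u$ and some answer, and this successor belongs to $\mathcal S$.

Thus Eve avoids failure by staying in $\mathcal S$.\qed
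\end{proof}

\section{Updates with Two Informed Agents}\label{sec:undec}

A tile system is a finite set $T$ with horizontal and vertical matching relations $T_h,T_v\subseteq T^2$. By Berger's theorem \cite{Berger}, the set of systems that do not tile $\mathbb Z^2$ is $\Sigma^0_1$-complete. By compactness, a system tiles $\mathbb Z^2$ iff it tiles every finite square.

\begin{proposition}\label{prop:two}
Let $F$ be connected, with informed agents $a\ne b$. Then $\Rec(F)$ is $\Sigma^0_1$-complete, even for the fixed formula $\phi=\ok a$.
\end{proposition}
\begin{proof}
For membership, enumerate the formulas $\psi$ and test the required validities.

For hardness, we first find events $f,g$ that both $a$ and $b$ distinguish. Take two events that $a$ distinguishes. If they lie in one $b$-class, take a third event outside it. Agent $a$ distinguishes the third event from at least one of the first two.

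Given a tile system, use sorts $\srt{in}$, $\srt{out}$, and $\srt{lo}_t,\srt{hi}_t$ for $t\in T$. Put
\[
\Next\,\chi:=\M_a\bigl(\srt{out}\wedge\ok b\wedge\M_b(\srt{in}\wedge\ok b\wedge\chi)\bigr).
\]
For a tile $t$ and a non-empty word $u$ over $T$, define $\Lo(t):=\M_a(\srt{lo}_t\wedge\ok b)$ and $\Lo(tu):=\Lo(t)\wedge\Next\,\Lo(u)$. Define $\Hi$ in the same way from the sorts $\srt{hi}_t$. Let
\begin{align*}
\theta_0:={}&\bigwedge_t(\Hi(t)\to\Lo(t)),\\
\theta_1:={}&\Next\top\wedge\bigvee_t\Lo(t)\wedge\bigwedge_{(t,t')\notin T_h}\neg\Lo(tt')\wedge\bigwedge_t\Bigl(\Lo(t)\to\bigvee_{(t,t')\in T_v}\Hi(t')\Bigr),\\
\quiet:={}&\Bigl(\theta_1\wedge\bigwedge_{i\in\A}K_i\ok a\Bigr)\vee\Bigl(\theta_0\wedge\bigwedge_{i\in\A}K_i\neg\ok a\Bigr).
\end{align*}
Put $\mathit{show}_f:=\srt{in}\vee\srt{out}\vee\bigvee_t\srt{lo}_t$ and $\mathit{show}_g:=\srt{in}\vee\srt{out}\vee\bigvee_t\srt{hi}_t$, and let $\mathit{show}_e:=\bot$ for all other events. The update is
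\[
\vartheta_a(e):=\quiet,\qquad
\vartheta_b(e):=(\neg\quiet\wedge\ok a)\vee(\quiet\wedge\ok b\wedge\mathit{show}_e).
\]
We prove that $\ok a$ has a collision iff the system tiles $\mathbb Z^2$.

\emph{From a collision to a tiling.}
The two worlds of a collision agree on $\quiet$, by $\vartheta_a$. If neither were quiet, they would also agree on $\ok a$, by $\vartheta_b$. So both are quiet, and matching steps from the two states lead to another collision. Let $C_1$ and $C_0$ be the connected components of the $\ok a$-world and of the other world. It follows that all their worlds are quiet and that $\theta_j$ holds throughout $C_j$. Since $F$ is connected, $C_1\times E$ and $C_0\times E$ are the components of the two states. Hence a formula is true somewhere in one of them iff it is true somewhere in the other.

If $\Lo(u)$ holds at $v\in C_j$, then it holds at $(v,f)$. Conversely, if it holds at any $(v,e)$, then it holds at $v$. This is because $\Lo(u)$ is built from sorts and $\ok b$ by $\wedge$ and $\M_i$, and the update never makes $\ok b$ newly true at a quiet world. The same applies to $\Hi(u)$ and $g$. So $\Lo(u)$ occurs in $C_1$ iff it occurs in $C_0$, and likewise for $\Hi(u)$. By $\theta_0$, if $\Hi(u)$ occurs in $C_1$, then $\Lo(u)$ does too.

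By $\theta_1$, formulas $\Lo(u)$ of every length occur in $C_1$, and each such $u$ is a horizontally matching row. Where $\Lo(u)$ holds, so does $\Hi(u')$ for some row $u'$ that matches above $u$. Then $\Lo(u')$ occurs as well. Repeating this tiles every finite square.

\emph{From a tiling to a collision.}
Let $\tau$ tile $\mathbb Z^2$. For $j\in\{0,1\}$, let $M_j$ have worlds $(x,\srt s,y,z)$, where $x,y,z\in\mathbb Z$ and $\srt s$ is the sort of the world. The $a$-class of this world is determined by $(x,y)$. Its $b$-class is determined by $(x-1,z)$ if $\srt s=\srt{in}$, and by $(x,z)$ otherwise. Other agents have the universal relation and are correct everywhere. Let $\ok a$ be true everywhere in $M_1$ and nowhere in $M_0$. Let $\ok b$ hold iff
\[
y=z\quad\text{and}\quad\srt s\in\{\srt{in},\ \srt{out},\ \srt{lo}_{\tau(x,y)},\ \srt{hi}_{\tau(x,y+j)}\}.
\]
Then $\Next$ leads from the $a$-class $(x,y)$ to the $a$-class $(x+1,y)$. So $\theta_j$ holds throughout $M_j$, and all worlds are quiet.

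Let $\alpha$ and $\beta$ be the indicator functions of the $a$-class and the $b$-class of $g$ in $F$. Consider the bijection
\[
((x,\srt s,y,z),e)\ \longmapsto\ ((x,\srt s,y+\alpha(e),z+\beta(e)),e)
\]
from $M_1\otimes U$ to $M_0\otimes U$. It preserves all knowledge relations in both directions, because $\alpha$ is constant on $a$-classes and $\beta$ on $b$-classes. It preserves sorts, and $\ok a$ holds everywhere on both sides. It also preserves $\ok b$. For $e=f$, nothing is shifted and the shown worlds agree. For $e=g$, both $y$ and $z$ increase by one, so the sort $\srt{hi}_{\tau(x,y+1)}$ is marked on both sides. For other events, $\ok b$ is false. Thus the map is an isomorphism, and any state forms a collision with its image.\qed
\end{proof}

Together with Lemma~\ref{lem:collision}, Propositions~\ref{prop:public}, \ref{prop:upper}, \ref{prop:none}, \ref{prop:one}, and~\ref{prop:two} prove Theorem~\ref{th:main}.

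\section{Applications}\label{sec:app}

\paragraph*{Rollback.}
Say that $U$ can be \emph{rolled back for agent $i$} if some public hope update, executed after $U$, makes $i$ correct at $(w,e)$ exactly when $i$ was correct at $w$, in all models. This is the same as reconstructibility of $\ok i$. Allowing a sequence of private updates instead adds nothing: compose them as in \cite{repair} and take $i$'s hope update formula at any one event.

\begin{corollary}
For at least three agents, the classification of Theorem~\ref{th:main} also holds for deciding whether a given update on $F$ can be rolled back for a given agent. Case~4 holds for two agents as well.
\end{corollary}
\begin{proof}
The upper bounds are special cases of the theorem, and case~4 is Proposition~\ref{prop:two}. For the other lower bounds, take an instance $(U,\phi)$ from Section~\ref{sec:dec} and an agent $c\notin\{a,b\}$. Neither $\phi$ nor the update formulas of the other agents mention $\ok c$. Obtain $U'$ from $U$ by setting $\vartheta_c(e):=(\ok c\leftrightarrow\phi)$. Write $\psi^\top$ for the result of replacing $\ok c$ by $\top$ in $\psi$.

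If $\psi$ reconstructs $\phi$ after $U$, then so does $\psi^\top$, as one sees by making $c$ correct everywhere. Hence $\ok c\leftrightarrow\psi^\top$ reconstructs $\ok c$ after $U'$. Conversely, let $\chi$ reconstruct $\ok c$ after $U'$. In any model we may make $c$ correct exactly where $\phi$ holds, and then $c$ is correct everywhere after $U'$. Hence $\chi^\top$ reconstructs $\phi$ after $U$.\qed
\end{proof}

\paragraph*{Size of the reconstructing formula.}
We count distinct subformulas, so the bounds below also apply when repeated subformulas are shared. In this measure, the forward reduction of $[U,e]\psi$ has polynomial size, since it needs one formula for each pair of an event and a subformula of $\psi$. The backward direction is very different.

\begin{corollary}
Let $F$ be as in Theorem~\ref{th:main}, and let $s$ denote the size of an instance of $\Rec(F)$.
\begin{enumerate}
\item If exactly one agent is informed, then for some $\varepsilon>0$ there are infinitely many reconstructible instances for which every reconstructing formula has more than $2^{2^{s^\varepsilon}}$ distinct subformulas.
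\item If at least two agents are informed, then no computable function of $s$ bounds the size of a smallest reconstructing formula.
\end{enumerate}
\end{corollary}
\begin{proof}
Irrelevant atoms in a reconstructing formula can be replaced by $\bot$. By the forward reduction and type elimination, all candidates with at most $m$ subformulas can therefore be tested in time $2^{(s+m)^{O(1)}}$. A computable bound on $m$ would thus decide $\Rec(F)$, which proves the second claim.

For the first, the time hierarchy theorem gives a language in 3EXPTIME that cannot be decided in time $O(2^{2^{2^n}})$. By Proposition~\ref{prop:one}, its inputs of length $n\ge2$ reduce to instances of size at most $n^d$, for some $d$. If the claim failed for $\varepsilon=1/(2d)$, testing candidates would decide this language in time $2^{2^{O(2^{\sqrt n})}}$, a contradiction.\qed
\end{proof}

\section{Conclusions and Further Research}\label{sec:concl}

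For every connected frame and at least two agents, we have determined the complexity of deciding what a hope update preserves about the past. The problem is decidable exactly when at most one agent is informed. Even for the two-event frame of private correction, it is complete for triply exponential time.

Three questions remain open here. Our reductions use a number of atoms that grows with the input, and we have not classified the problem for a fixed finite set of atoms. For two agents, we have not determined the exact complexity of rollback in the decidable cases. Finally, our lower bounds do not cover the simultaneous rollback of all agents, because the updates we construct erase part of the fault information.

\end{document}
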